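\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde X}

\title{Constrained Restless Bandits with Two Hidden States:
A $\log\log N$ Threshold for the Lagrangian Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constrained restless multi-armed bandit, at most $M$ of $N$ arms are played
in each slot and the set of available arms changes with time. Each arm has two
hidden states and gives noisy feedback when played. Policies for this problem are
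judged against a Lagrangian upper bound. We determine the worst-case accuracy of
that bound, in its stronger form with one capacity constraint per slot.

Suppose that availability depends neither on actions nor on hidden states, rewards
lie in $[0,1]$, the effective horizon is at most $N^3$, and the bound is at least
one. For fixed $M$, the worst-case ratio of the optimal value to the bound is
$(\ln N)^{-1/M+o(1)}$. If $M/\ln\ln N\to c\in(0,\infty)$, the ratio tends to the
root $s\in(0,1)$ of $s-1-\ln s=1/c$. It tends to one if and only if
$M/\ln\ln N\to\infty$. The extremal instances follow known timetables. The
$\ln\ln N$ threshold also holds for outages of fixed, arm-dependent length.

The worst-case ratio is attained by a policy that runs in time polynomial in the
input and the horizon. It needs no indexability and allows all transition
probabilities, noise levels and initial beliefs. Its guarantee extends to
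action-dependent outages, with a loss that depends on how quickly an idle arm
recovers. If outages depend on both the action and the hidden state, the ratio can
be as small as $O(1/N)$.
\end{abstract}

\section{Introduction}
Restless multi-armed bandits (RMABs) model the allocation of a scarce resource
among processes that evolve whether or not they are served. A typical use in
cyber-physical systems is the polling of many sensors over a few channels. The
quality of a link is hidden, acknowledgements are unreliable, and sensors drop out
for charging or maintenance.

Kaza, Meshram, Mehta and Merchant \cite{Kaza} formulated this as a constrained
RMAB (CRMAB). They proposed Whittle's index and rollout policies, and derived a
Lagrangian bound to measure how far these heuristics are from optimal. In their
experiments the distance is small. This leaves open whether any policy is
guaranteed to come close to the bound, and for which system sizes. We answer this
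question in the worst case.

\subsection{Restless bandits and their relaxation}
Whittle's relaxation \cite{Whittle} enforces the limit on plays only in
expectation, so that each arm can be controlled separately. When the resulting
single-arm policies run together, they sometimes request more than $M$ plays, and
some requests must be refused.

A refusal costs a reward and also an observation. If an arm is always available,
the observation can be made a little later. A constrained arm may offer no second
chance. With noisy feedback, identifying a good arm can take a long series of
observations, so rare refusals can have a large effect.

We show that for two hidden states only logarithmically many nats of evidence are
at stake, however long the series is. Refusal probabilities fall exponentially in
$M$. Together these facts produce a doubly logarithmic threshold.

\subsection{Related work}
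Availability constraints were studied in \cite{Dayanik} for observed states and in
\cite{Mehta,Kaza} for hidden states. Work on noisy feedback has concentrated on
indexability and on computing indices \cite{Meshram,LiuWeber,LiuJia}. The
Lagrangian bound of \cite{Kaza} follows \cite{Adelman}.

The closest multiplicative guarantee is the $(2+\epsilon)$-approximation of Guha,
Munagala and Shi \cite{GMS}. It concerns average reward, exact feedback,
positively correlated states and arms that are always available. For finite
observed state spaces, \cite{BrownSmith,ZhangFrazier,Ghosh} bound the additive gap
to the relaxation by square-root terms whose constants grow with the horizon.

Several ingredients below are borrowed. Letting a simulated arm choose the actions
of a real one is the idea of Hong, Xie, Chen and Wang \cite{Hong}. Scaling down a
relaxed solution to avoid conflicts is standard in Bayesian online allocation
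\cite{Alaei}. We degrade signals in the sense of Blackwell \cite{Blackwell}. We
spread the relative entropy of a conditioning event over many steps, as in
parallel repetition \cite{Raz}. The belief grid is that of Lovejoy
\cite{Lovejoy}. To our knowledge, the feedback rule of
Section~\ref{sec:single}, its analysis and the matching instances are new.

\subsection{Contributions}
We first construct a simulator for one two-state arm. It reproduces the law of the
requests of any single-arm policy exactly, even when requests are refused. It
keeps most of the reward if each slot is blocked with small probability. The
blocked slots may be arbitrarily dependent on each other.

This gives a guarantee for every CRMAB that satisfies Assumption~\ref{as:avail}
below (Theorem~\ref{thm:policy}). We then construct instances on which no policy
does substantially better, and obtain the law stated in the abstract
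(Theorem~\ref{thm:law}). Proposition~\ref{prop:state} shows that some assumption
on availability is necessary.

Section~\ref{sec:model} gives the model and Section~\ref{sec:single} treats one
arm. Section~\ref{sec:policy} presents the policy, Section~\ref{sec:bounds} the
matching bounds, and Section~\ref{sec:conc} open questions. All lemmas are proved
in the Appendix.

\section{Model Description and Preliminaries}\label{sec:model}
There are $N$ independent arms, and slots are numbered $t=1,2,\dots$. All
parameters of an arm may depend on its index $n$, which we usually omit.

The hidden state $X_t\in\{0,1\}$ is a Markov chain with transition probabilities
$p_{ij}$ and a known initial law. Actions do not affect it. Playing the arm in
state $i$ earns $\eta_i\in[0,1]$ and returns a signal $z\in\{0,1\}$ with
probability $\rho_i(z)$. The controller sees the signal but not the reward. An arm
that is not played earns nothing and gives no signal.

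\subsection{Availability models}
Only available arms can be played. Each arm has an observed availability state,
which evolves in one of three ways. With each we associate a constant
$\kappa\ge1$.

\subsubsection{Exogenous}
Availability is a function of a finite Markov chain that ignores actions. This
includes action-independent random outages and known timetables. Put $\kappa=1$.

\subsubsection{Stochastic}
An arm with availability $y\in\{0,1\}$ under action $a$ is available in the next
slot with probability $\theta^a_y$. Here $a=1$ means play. Put
$\kappa=1/\min\{\theta^0_0,\theta^0_1\}$.

\subsubsection{Semi-deterministic}
An available arm stays available with probability $\theta^a_1$. Otherwise it is
absent for exactly $T_0$ slots. The remaining outage is part of the state. Put
$\kappa=T_0/(\theta^0_1)^{T_0}$.

The last two are the models of \cite{Kaza}. If $\theta^0_1=\theta^1_1$ they are
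exogenous, and we use $\kappa=1$.

\begin{assumption}\label{as:avail}
Availability does not depend on the hidden state, and every arm follows one of
these models with finite $\kappa$. From now on $\kappa$ is the maximum over the
arms.
\end{assumption}

\subsection{Problem formulation}
Fix $\beta\in(0,1)$ and put $H=1/(1-\beta)$. Let $A_{n,t}$ indicate that arm $n$
is played in slot $t$. The optimal value $V^*$ is the supremum of
\begin{equation}\label{eq:obj}
\E\sum_{t\ge1}\beta^{t-1}\sum_{n}A_{n,t}\,\eta_{n,X_{n,t}}
\end{equation}
over policies with $\sum_nA_{n,t}\le M$ for all $t$. We thus allow idling. Under
exogenous availability this makes no difference, since extra plays do no harm.

\begin{definition}
A \emph{relaxed solution} consists of one randomized policy for each arm, using
only that arm's history, such that $\sum_n\E A_{n,t}\le M$ for every $t$. The
\emph{Lagrangian bound} $B$ is the supremum of \eqref{eq:obj} over relaxed
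solutions.
\end{definition}

We have $V^*\le B$, because the controller of one arm can imitate any joint policy
by simulating the other arms. By weak duality, $B$ is at most the bound of
\cite{Kaza}, which uses a single multiplier for all slots. A gap between $V^*$ and
$B$ is therefore also a gap for that bound.

For $u>0$ let $\sigma(u)$ be the root in $(0,1)$ of $s-1-\ln s=u$, that is, of
$se^{1-s}=e^{-u}$. Put $\sigma(u)=1$ for $u\le0$. This function is continuous and
nonincreasing, and
\begin{equation}\label{eq:sigma}
e^{-u-1}\le\sigma(u)\le e^{-u}\qquad(u\ge0).
\end{equation}

\section{Constrained Restless Single Armed Bandit}\label{sec:single}
Fix one arm and a policy $\phi$ for it. Let $\mathcal B$ be a random set of
\emph{blocked} slots, independent of the randomness of the arm and of its
controller, with
\begin{equation}\label{eq:block}
\Pb(t\in\mathcal B)\le f\quad\text{for every }t.
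\end{equation}
The controller learns at slot $t$ whether $t$ is blocked. We wish to imitate
$\phi$ without playing in blocked slots.

\subsection{The shadow arm}
The controller keeps a \emph{shadow history} of availability states, actions and
signals, and runs $\phi$ on it. A shadow play, $A_t=1$, is a \emph{request}. A
request is \emph{missed}, written $m_t=1$, if the slot is blocked or the real arm
is unavailable. Otherwise it is \emph{served} by playing the real arm. If there is
no request, the real arm is idle and $m_t=0$.

Two beliefs are kept, both starting at the initial law. The shadow belief $\pi_t$
is computed by Bayes' rule as though the shadow signals were genuine. The belief
$q_t$ will be the actual conditional law of $X_t$. Put
$\bar\rho_t=\pi_t(0)\rho_0+\pi_t(1)\rho_1$. The shadow signal $z_t$ is produced as
follows, where $+$ marks a belief after the signal.
\begin{enumerate}
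\item \emph{No request.} There is no signal, and $q_t^+=q_t$.
\item \emph{Missed request.} Draw $z_t$ from $\bar\rho_t$ and put $q_t^+=q_t$.
\item \emph{Served request.} Choose a state $i$ with $q_t(i)\le\pi_t(i)$. With
probability
\[
\alpha_t=\frac{\pi_t(i)-q_t(i)}{1-q_t(i)}\qquad(0/0:=0),
\]
draw $z_t$ from $\rho_i$. Otherwise let $z_t$ be the real signal. Remember only
$z_t$, and put
\begin{equation}\label{eq:served}
q_t^+(i)=q_t(i)\,\rho_i(z_t)/\bar\rho_t(z_t),\qquad q_t^+(1-i)=1-q_t^+(i).
\end{equation}
\end{enumerate}
Multiplying $q_t^+$ by the transition matrix gives $q_{t+1}$.

The two availability states start equal. If they agree and the real and shadow
actions agree, the shadow copies the real transition. Otherwise it makes an
independent transition with the probabilities of its own state and action. Under
exogenous availability the shadow always copies.

\begin{remark}
Rule 3 sometimes discards a genuine observation. This keeps the ratio
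$q_t(i)/\pi_t(i)$ unchanged by the signal, so later feedback cannot amplify an
error caused by a miss.
\end{remark}

\subsection{Structural results}
We use a \emph{reference space} for the analysis. It carries an unblocked copy of
the arm run under $\phi$, with hidden chain $\tX$. It also carries an independent
variable $\omega$, made up of $\mathcal B$ and a sequence of independent uniform
numbers.

Take the observed history of the copy as the shadow history. Let the real
availability copy the shadow transition in the cases described above, and use the
uniform numbers otherwise. This defines $m_t$, and then $q_t$ by the same
recursion. Let $\F_t$ be generated by $\omega$ and by the shadow history through
$A_t$, excluding $z_t$.

\begin{lemma}\label{lem:law}
Given $\mathcal B$, the shadow history has the law of the unblocked arm under
$\phi$. The expected real reward in slot $t$ equals
$\E[A_t(1-m_t)\sum_i\eta_iq_t(i)]$, evaluated on the reference space. On that
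space,
\begin{equation}\label{eq:miss}
\Pb(m_t=1\mid\tX,\ \text{entire shadow history})\le\kappa f.
\end{equation}
\end{lemma}

If $p_{11}<p_{01}$, exchange the names of the two states in even slots. The
transition probabilities then satisfy
\begin{equation}\label{eq:pos}
p_{ii}\ge p_{1-i,i}\qquad(i=0,1)
\end{equation}
in every slot. The parameters now depend on the parity of $t$. This affects none
of the arguments, and we suppress it.

The next quantity measures the damage done by misses since $\tX$ last changed
state. Put $D_1=0$ and
\begin{equation}\label{eq:D}
D_{t+1}=
\begin{cases}
\Big(D_t+m_t\ln\dfrac{\rho_{\tX_t}(z_t)}{\bar\rho_t(z_t)}\Big)^{+}
 &\text{if }\tX_{t+1}=\tX_t,\\[2mm]
0&\text{otherwise.}
\end{cases}
\end{equation}
Terms with a factor $m_t=0$ are zero.

\begin{lemma}\label{lem:compare}
For all $t$ and $i$, \ $q_t(i)\ge\E[e^{-D_t}\one\{\tX_t=i\}\mid\F_t]$.
\end{lemma}

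For $1\le\nu\le t$, let $G(\nu,t,i)$ be the event that $A_t=1$,
$\tX_\nu=\dots=\tX_t=i$, and either $\nu=1$ or $\tX_{\nu-1}\ne i$. These $2t$
events partition $\{A_t=1\}$.

\begin{lemma}\label{lem:entropy}
If $G=G(\nu,t,i)$ has positive probability, then
\[
\E[(1-m_t)e^{-D_t}\mid G]\ge1-\kappa f-28\sqrt{\kappa f\ln(1/\Pb(G))}.
\]
\end{lemma}

The bound does not involve the number of observations or the strength of the
signals.

\section{Shadow Policy}\label{sec:policy}
Take a relaxed solution and a number $s\in(0,1)$. At the start, activate each arm
independently with probability $s$. Inactive arms never request. Each active arm
runs its own policy on a shadow arm. A slot is blocked for arm $n$ if at least $M$
of the arms $1,\dots,n-1$ request it. At most $M$ arms are then played in each
slot. We call this the \emph{shadow policy}.

\subsection{Performance}
\begin{theorem}\label{thm:policy}
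Let Assumption~\ref{as:avail} hold, and let a relaxed solution have value $R>0$.
Put
\[
L=\ln(2NH^2/R),\qquad f=(se^{1-s})^M.
\]
Then the shadow policy has value at least $s\big(1-30\sqrt{\kappa Lf}\big)R$.
\end{theorem}

\begin{IEEEproof}
Since $R\le NH$, we have $L\ge\ln2$. We may assume $\kappa f\le1$, as otherwise
the bound is negative.

The blocked set of arm $n$ is determined by the earlier arms. By
Lemma~\ref{lem:law}, the law of its shadow history given those arms does not
depend on them. The request processes are therefore independent. The expected
number of requests in a slot is at most $sM$, so Chernoff's inequality gives
\eqref{eq:block} with the stated $f$.

For each arm and each event $G=G(\nu,t,i)$ of positive probability, put
$w_G=\beta^{t-1}\eta_i\Pb(G)$. Summing over all arms and events,
\[
\sum_Gw_G=R,\qquad
\sum_G\frac{w_G}{\Pb(G)}\le N\sum_t2t\beta^{t-1}=2NH^2.
\]
The function $\sqrt{\ln x}$ is concave on $[1,\infty)$. Jensen's inequality gives
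\[
\sum_Gw_G\sqrt{\ln(1/\Pb(G))}\le R\sqrt L.
\]
By Lemmas~\ref{lem:law} and \ref{lem:compare}, the policy earns at least
$s\sum_Gw_G\,\E[(1-m_t)e^{-D_t}\mid G]$. By Lemma~\ref{lem:entropy}, this is at
least $s(1-\kappa f-28\sqrt{\kappa Lf})R$. Finally,
$\kappa f\le2\sqrt{\kappa Lf}$.
\end{IEEEproof}

\begin{corollary}\label{cor:ratio}
Let Assumption~\ref{as:avail} hold, let $B>0$, and put $L=\ln(2NH^2/B)$.
\begin{enumerate}
\item For every $M$, \ $V^*\ge\frac1{2e}(3600\,\kappa L)^{-1/M}B$.
\item If $0<\epsilon<1$ and $M\ge8\epsilon^{-2}\ln(3600\,\kappa L/\epsilon^2)$,
then $V^*\ge(1-\epsilon)B$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $R$ tend to $B$. For 1), choose $s$ so that $f=1/(3600\kappa L)$ and use
\eqref{eq:sigma}. For 2), take $s=1-\epsilon/2$ and use
$s-1-\ln s\ge\epsilon^2/8$.
\end{IEEEproof}

\subsection{Computational complexity}
\begin{lemma}\label{lem:lp}
Suppose that the parameters are rational and the availability states are listed
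explicitly. For $0<\epsilon<1$, a relaxed solution of value at least
$(1-\epsilon)B-\epsilon$ can be computed in time polynomial in the input size, $H$
and $1/\epsilon$. It makes no request after slot $\lceil H\ln(NH/\epsilon)\rceil$.
\end{lemma}

This computation is done offline. Online, each arm consults its policy, makes an
availability transition and updates two beliefs. The beliefs at slot $t$ are
rational numbers whose length is polynomial in $t$ and the input size.

\section{Bounds on Optimal Value Functions}\label{sec:bounds}
We now show that a loss of the size found in Theorem~\ref{thm:policy} can be
unavoidable for every policy.

\subsection{Tournament instances}
Let $\ell\ge\max\{28,M\}$ be even. Put $K=\ell^4$ and
$J=\lceil\ell^2\ln\ell\rceil$. Given an integer $\Lambda$, \emph{round} $j\ge0$
consists of the slots in $(j\Lambda,(j+1)\Lambda]$.

\begin{definition}
A \emph{tournament} has $N$ arms and $H=\Lambda\ell^2$. Hidden states never
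change, and each equals $1$ with probability $1/(N\ell)$. For every arm,
\[
\eta_0=0,\quad\eta_1=1,\quad\rho_0(1)=1/K,\quad\rho_1(1)=1.
\]
Availability is deterministic. In each round $j<J$, every arm is available exactly
once, and the arms are divided into groups of size $MK^{\min\{j,\ell\}}$. Members
of a group share a slot, and different groups have different slots. Numbering an
arm's available slots from $0$, the one numbered $j\ge J$, if it exists, is later
than $j\Lambda$.
\end{definition}

A bad arm gives the success signal $1$ with probability $1/K$, and the groups grow
by a factor $K$ per round. The relaxation can therefore afford to test every arm
that has not yet failed. In a real system the number of such arms in a group
fluctuates, and each overflow loses candidates.

\begin{lemma}\label{lem:tournament}
Every tournament has $B\ge1$ and
\[
\frac{V^*}{B}\le
\sigma\Big(\frac1M\ln\frac{\ell}{240M^{3/2}\ln\ell}\Big)+\frac9\ell.
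\]
\end{lemma}

\begin{lemma}\label{lem:build}
For all such $\ell$ and $M$ there are tournaments with $H\le N^3$ of both of the
following kinds.
\begin{enumerate}
\item Availability follows a finite timetable, and $\ln N=O(\ell\ln\ell)$.
\item Availability is semi-deterministic with $\theta^0_1=\theta^1_1=0$ and
arm-dependent outage lengths, and $\ln N=O(\ell^3\ln^2\ell)$.
\end{enumerate}
\end{lemma}

\subsection{The worst-case ratio}
Let $r(N,M)$ be the infimum of $V^*/B$ over instances with $N$ arms, $M$ plays,
exogenous availability, $H\le N^3$ and $B\ge1$.

\begin{theorem}\label{thm:law}
Let $N\to\infty$ and $M=M(N)$.
\begin{enumerate}
\item If $M$ is fixed, then $r(N,M)=(\ln N)^{-1/M+o(1)}$.
\item If $M/\ln\ln N\to c\in[0,\infty]$, then $r(N,M)\to\sigma(1/c)$. The limit
is $0$ for $c=0$ and $1$ for $c=\infty$.
\item Restrict the infimum to action-independent semi-deterministic availability
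with arm-dependent outage lengths. It tends to one if and only if
$M/\ln\ln N\to\infty$. For fixed $M$ it is at most $(\ln N)^{-1/(3M)+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For these instances $\kappa=1$ and $\ln(2NH^2/B)\le L_N:=\ln(2N^7)$. Apply
Theorem~\ref{thm:policy} with $f=1/(L_N\ln^2L_N)$ and let $R$ tend to $B$. This
gives
\begin{equation}\label{eq:lower}
r(N,M)\ge\Big(1-\frac{30}{\ln L_N}\Big)\,
\sigma\Big(\frac{\ln L_N+2\ln\ln L_N}{M}\Big).
\end{equation}
The last numerator is $(1+o(1))\ln\ln N$. In particular, $r(N,M)\to1$ when
$c=\infty$.

Now let $M=O(\ln\ln N)$. Take the largest $\ell$ for which the tournament of
Lemma~\ref{lem:build}(1) has at most $N$ arms. Pad it to $N$ arms with arms that
are always in state $0$ and earn nothing. Then $\ln\ell=(1-o(1))\ln\ln N$, and
Lemma~\ref{lem:tournament} gives
\begin{equation}\label{eq:upper}
r(N,M)\le\sigma\Big(\frac{(1-o(1))\ln\ln N}{M}\Big)+(\ln N)^{-1+o(1)}.
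\end{equation}
Parts 1) and 2) follow from \eqref{eq:lower}, \eqref{eq:upper}, \eqref{eq:sigma}
and the continuity of $\sigma$.

For 3), inequality \eqref{eq:lower} still applies. Lemma~\ref{lem:build}(2) gives
\eqref{eq:upper} with $1/3-o(1)$ in place of $1-o(1)$ in both terms. This proves
the claim for fixed $M$. It also keeps the ratio away from one along every
subsequence on which $M/\ln\ln N$ is bounded.
\end{IEEEproof}

\begin{remark}
The theorem is a worst-case statement, and its instances are large. They have
$\eta_0\ne\rho_0(1)$, so a success signal can be false. The model of \cite{Kaza}
allows this, although that paper mostly takes the two to be equal. The theorem
bounds the accuracy of $B$. It does not say that $V^*$ is hard to approximate.
\end{remark}

\subsection{State-dependent availability}
The general model of \cite{Kaza} lets the probability of staying available depend
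on the hidden state as well as on the action.

\begin{proposition}\label{prop:state}
With such dependence and arm-dependent outage lengths, for every $N$ there is a
semi-deterministic instance with $M=1$, $H=8N^5$, $B\ge N^3/8$ and $V^*\le4N^2$.
\end{proposition}

\begin{IEEEproof}
Let every hidden state be $1$ in odd slots and $0$ in even slots, and let
$\eta_i=i$. An available arm stays available exactly when it is in state $1$ and
is not played. Put $\Lambda=4N^3$. Arm $n\in\{1,\dots,N\}$ has outage length
$2(\Lambda+n)-1$ and first appears in slot $1+2(N^2-n^2)$.

As long as arm $n$ is played at every appearance, appearance $j\ge0$ is in slot
\[
1+2\big(j\Lambda+n(j-n)+N^2\big).
\]
After one skipped appearance it is available only in even slots, and earns nothing
more. For $j<N^2$ we have $0\le n(j-n)+N^2<\Lambda$. Among these appearances,
distinct arms $n$ and $n'$ meet exactly at $j=n+n'$, and no slot has three arms.

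Activate each arm with probability $1/2$ and play its first $N^2$ appearances.
This is a relaxed solution of value at least $\frac12N^3\beta^H\ge N^3/8$. Under a
feasible policy, every pair of arms conflicts before appearance $2N$, so at most
one arm earns from then on. Hence
$V^*\le2N^2+\sum_{j\ge0}e^{-j/N^2}\le4N^2$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For two-state arms with exogenous availability, a polynomial horizon and a bound
of at least one, the Lagrangian bound becomes accurate once the number of plays is
large compared with $\ln\ln N$. Below that level it can overstate the optimum by
an unbounded factor. The shadow policy attains the worst-case ratio throughout, to
the precision stated in Theorem~\ref{thm:law}.

Three questions remain. The first is the exact exponent for fixed-length outages.
The second is whether the dependence on $\kappa$ is necessary. The third is
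whether a stronger relaxation gives a constant-factor approximation of $V^*$ when
$M=1$.

\begin{thebibliography}{99}
\bibitem{Kaza} K. Kaza, R. Meshram, V. Mehta and S. N. Merchant, ``Constrained
restless bandits for dynamic scheduling in cyber-physical systems,''
arXiv:1904.08962.
\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a
changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
\bibitem{Dayanik} S. Dayanik, W. Powell and K. Yamazaki, ``Index policies for
discounted bandit problems with availability constraints,'' \emph{Adv. Appl.
Probab.}, vol.~40, 2008.
\bibitem{Mehta} V. Mehta, R. Meshram, K. Kaza and S. N. Merchant, ``Multi-armed
bandits with constrained arms and hidden states,'' arXiv:1710.07115.
\bibitem{Meshram} R. Meshram, D. Manjunath and A. Gopalan, ``On the Whittle index
for restless multi-armed hidden Markov bandits,'' arXiv:1603.04739.
\bibitem{LiuWeber} K. Liu, R. Weber and C. Zhang, ``Low-complexity algorithm for
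restless bandits with imperfect observations,'' arXiv:2108.03812.
\bibitem{LiuJia} K. Liu and Q. Jia, ``A $t$-step boundary approximation and
policy-evaluation index for partially observable restless bandits,''
arXiv:2608.24167.
\bibitem{Adelman} D. Adelman and A. J. Mersereau, ``Relaxations of weakly coupled
stochastic dynamic programs,'' \emph{Oper. Res.}, vol.~56, 2008.
\bibitem{GMS} S. Guha, K. Munagala and P. Shi, ``Approximation algorithms for
restless bandit problems,'' \emph{J. ACM}, vol.~58, 2010.
\bibitem{BrownSmith} D. B. Brown and J. E. Smith, ``Index policies and performance
bounds for dynamic selection problems,'' \emph{Manage. Sci.}, vol.~66, 2020.
\bibitem{ZhangFrazier} X. Zhang and P. I. Frazier, ``Near-optimality for
infinite-horizon restless bandits with many arms,'' arXiv:2203.15853.
\bibitem{Ghosh} A. Ghosh, D. Nagaraj, M. Jain and M. Tambe, ``Indexability is not
enough for Whittle: Improved, near-optimal algorithms for restless bandits,''
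arXiv:2211.00112.
\bibitem{Hong} Y. Hong, Q. Xie, Y. Chen and W. Wang, ``Restless bandits with
average reward: Breaking the uniform global attractor assumption,''
arXiv:2306.00196.
\bibitem{Alaei} S. Alaei, ``Bayesian combinatorial auctions: Expanding single
buyer mechanisms to many buyers,'' \emph{SIAM J. Comput.}, vol.~43, 2014.
\bibitem{Blackwell} D. Blackwell, ``Equivalent comparisons of experiments,''
\emph{Ann. Math. Statist.}, vol.~24, 1953.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.},
vol.~27, 1998.
\bibitem{Lovejoy} W. S. Lovejoy, ``Computationally feasible bounds for partially
observed Markov decision processes,'' \emph{Oper. Res.}, vol.~39, 1991.
\end{thebibliography}

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:law}}
Condition on $\mathcal B$, the shadow history so far and the real availability
history so far. We show by induction that $X_t$ has conditional law $q_t$ and that
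a requested signal has conditional law $\bar\rho_t$.

A missed request produces an independent draw from $\bar\rho_t$, which says
nothing about $X_t$. For a served request, let $i$ be the state chosen in Rule~3.
Given $X_t=i$, the shadow signal has law $\rho_i$. Given $X_t=1-i$, it has law
$\alpha_t\rho_i+(1-\alpha_t)\rho_{1-i}$. Since
$q_t(i)+(1-q_t(i))\alpha_t=\pi_t(i)$, its marginal law is $\bar\rho_t$. Bayes'
rule then gives \eqref{eq:served}. Actions and availability transitions are
conditionally independent of $X_t$, so the induction continues.

Every shadow action, signal and availability transition thus has the same
conditional law as for the unblocked arm. This proves the first statement. It also
shows that the blocked set, the shadow history and the real availability have the
same joint law as on the reference space. The reward formula follows.

For \eqref{eq:miss}, fix $\tX$ and the entire shadow history, with $A_t=1$. They
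are independent of $\omega$. Under exogenous availability a miss requires
$t\in\mathcal B$, and we are done.

In the other two models an idle arm, from any state, is available $d$ slots later
with probability at least $\theta$. Here
$(d,\theta)=(1,\min\{\theta^0_0,\theta^0_1\})$ in the stochastic model and
$(d,\theta)=(T_0,(\theta^0_1)^{T_0})$ in the semi-deterministic one. In both cases
$\kappa=d/\theta$.

Suppose $m_t=1$. Equal availability states can separate only at a blocked request.
Hence there is a last slot $\tau\le t$ in which both arms are available, and
$\tau\in\mathcal B$. Throughout $(\tau,t]$ the two states differ. So the real arm
is idle, is driven by the uniform numbers, and is absent whenever the shadow is
available.

Fix $\tau$, and let $k$ be the number of slots in $(\tau,t]$ in which the shadow
is available. Looking at every $d$-th such slot shows that the event just
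described has probability at most $f(1-\theta)^{\lfloor k/d\rfloor}$. Different
slots $\tau$ in which the shadow is available give different $k$. Summing over
$k\ge0$ gives $fd/\theta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:compare}}
Put $w_t(i)=\E[e^{-D_t}\one\{\tX_t=i\}\mid\F_t]$. Then $w_1=q_1$. Assume
$w_t\le q_t$. Let $D_t'$ be the first expression in \eqref{eq:D}, and put
\[
w_t^+(i)=\E[e^{-D_t'}\one\{\tX_t=i\}\mid\F_t,z_t].
\]
Since $D'_t\ge0$, we have $w_t^+\le\pi_t^+$. We check that $w_t^+\le q_t^+$. This
is immediate if there is no request.

For a missed request, conditioning on $z_t$ multiplies the mass of state $i$ by
$\rho_i(z_t)/\bar\rho_t(z_t)$. On $\{\tX_t=i\}$ we have
$e^{-D_t'}\le e^{-D_t}\bar\rho_t(z_t)/\rho_i(z_t)$. Therefore
$w_t^+\le w_t\le q_t=q_t^+$.

For a served request, $D_t'=D_t$. For the state $i$ chosen in Rule~3, the numbers
$w_t(i)\le q_t(i)\le\pi_t(i)$ are multiplied by the same factor. Hence
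$w_t^+(i)\le q_t^+(i)\le\pi_t^+(i)$. For the other state,
$q_t^+(1-i)\ge\pi_t^+(1-i)\ge w_t^+(1-i)$.

Finally, for either $i$, inequality \eqref{eq:pos} gives
\begin{align*}
w_{t+1}(i)&=p_{ii}w_t^+(i)+p_{1-i,i}\,\pi_t^+(1-i)\\
&\le p_{1-i,i}+(p_{ii}-p_{1-i,i})\,w_t^+(i)\\
&\le p_{1-i,i}+(p_{ii}-p_{1-i,i})\,q_t^+(i)=q_{t+1}(i).
\end{align*}
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:entropy}}
Write $\Pb^*=\Pb(\cdot\mid G)$ and $h=\ln(1/\Pb(G))$. Under $\Pb^*$, the variable
$\omega$ is still independent of $\tX$ and the shadow history. For a request in
slot $\tau\in[\nu,t)$, let $\mu_\tau$ be the $\Pb^*$-law of $z_\tau$ given
$\F_\tau$. It depends only on the shadow history.

The relative entropy of $\Pb^*$ with respect to $\Pb$ is $h$. Restrict both laws
to the shadow history and apply the chain rule. All terms are nonnegative, so
\begin{equation}\label{eq:kl1}
\E^*\sum_{\tau=\nu}^{t-1}A_\tau\KL(\mu_\tau\|\bar\rho_\tau)\le h.
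\end{equation}
Let $G_0\supseteq G$ be the event obtained by dropping the condition $A_t=1$.
Under $\Pb(\cdot\mid G_0)$, each signal in $[\nu,t)$ has conditional law $\rho_i$.
The relative entropy of $\Pb^*$ with respect to this measure is at most $h$. Hence
\begin{equation}\label{eq:kl2}
\E^*\sum_{\tau=\nu}^{t-1}A_\tau\KL(\mu_\tau\|\rho_i)\le h.
\end{equation}

For $\nu\le a\le t$ define
\[
W_a=\prod_{\tau=\nu}^{a-1}
\Big(\frac{\bar\rho_\tau(z_\tau)}{\mu_\tau(z_\tau)}\Big)^{m_\tau/2},\qquad
W_a'=\prod_{\tau=\nu}^{a-1}
\Big(\frac{\rho_i(z_\tau)}{\mu_\tau(z_\tau)}\Big)^{m_\tau/2}.
\]
Both are positive $\Pb^*$-almost surely. As $m_\tau$ is $\F_\tau$-measurable,
$W^2$ and hence $W$ are $\Pb^*$-supermartingales starting at one. Put
$k=\kappa fh$. By \eqref{eq:miss} and \eqref{eq:kl1},
\[
-2\,\E^*\ln W_t=\E^*\sum_\tau m_\tau\KL(\mu_\tau\|\bar\rho_\tau)\le k.
\]
It follows that $\E^*W_t\ge1-k/2$ and $\E^*(W_t-1)^2\le k$.

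Write $W_a-1=\E^*[W_t-1\mid\F_a]+Y_a$. Then $Y$ is a nonnegative supermartingale
with $\E^*Y_\nu\le k/2$. By Doob's $L^2$ inequality, the maximum modulus of the
first term has mean at most $2\sqrt k$. The maximal inequality for $Y$ gives
\[
\E^*\min\{1,\max_aY_a\}\le\int_0^1\min\{1,k/(2x)\}\,dx\le\sqrt{2k}.
\]
Thus $\delta=\min\{1,\max_a|W_a-1|\}$ has mean at most $3.5\sqrt k$. By
\eqref{eq:kl2}, the same holds for the corresponding quantity $\delta'$ of $W'$.

On $G$ we have $D_\nu=0$, and unrolling \eqref{eq:D} gives
\[
e^{-D_t}=\min_{\nu\le a\le t}
\Big(\frac{W_t}{W_a}\Big)^2\Big(\frac{W'_a}{W'_t}\Big)^2
\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\Big(\frac{1-\delta'}{1+\delta'}\Big)^2
\ge1-4\delta-4\delta'.
\]
So $\E^*e^{-D_t}\ge1-28\sqrt k$. Since $\E^*m_t\le\kappa f$ by \eqref{eq:miss},
the lemma follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lp}}
Stopping at $T=\lceil H\ln(NH/\epsilon)\rceil$ loses at most $\epsilon$. Put
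$\delta=\epsilon/(2T)$. Use the grid of beliefs whose odds are $0$, $\infty$ or an
integer power of $1+\delta$.

Before each slot, give the controller an extra signal that splits its belief
between the two neighbouring grid points and preserves its mean. Nonzero belief
coordinates reachable in $T$ slots are at least $2^{-\mathrm{poly}}$, so only
polynomially many grid points are needed. The relaxed problem for this model is a
linear program in occupation measures, indexed by arm, slot, availability state,
grid point and action. Its value is at least $B-\epsilon$, because the extra
signals can be ignored.

Run the resulting policies in the true model, drawing each extra signal from its
marginal law instead of its law given the hidden state. The ratio of these two
probabilities is a ratio of posterior to prior, so it lies within a factor
$1+\delta$ of one. The probability of every trajectory, hidden states included,
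changes by a factor of at most $(1+\delta)^T$.

Using each policy with probability $(1+\delta)^{-T}$, and otherwise never playing,
restores feasibility. The value is at least
$(1+\delta)^{-2T}(B-\epsilon)\ge(1-\epsilon)B-\epsilon$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tournament}}
Put $\zeta=1/(N\ell)$, $\gamma=\beta^\Lambda$ and $Z=N\zeta/(1-\gamma)$. Then
$1-\gamma\le\ell^{-2}$, $\gamma^J\le1/\ell$ and $Z\ge\ell$.

\emph{The relaxation.} Activate each arm with probability $(1+1/\ell)^{-1}$. Play
an active arm in the rounds $j<J$ until its first failure. The expected number of
plays in a slot of round $j$ is at most
\[
MK^{\min\{j,\ell\}}(\zeta+K^{-j})/(1+1/\ell)\le M,
\]
since $\zeta K^\ell\le\zeta N=1/\ell$. A good arm never fails, so
\begin{equation}\label{eq:Blow}
B\ge Z\,\frac{\gamma(1-\gamma^J)}{1+1/\ell}\ge Z(1-3/\ell)\ge1.
\end{equation}

\emph{Reduction to arms that are always tested.} Fix a feasible policy. Let
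$\Pb_0$ be the law when all arms are bad, and $\Pb_n$ the law when only arm $n$ is
good. Given that $n$ is good, some other arm is good with probability at most
$1/\ell$. The likelihood ratio of $\Pb_n$ to $\Pb_0$ is $K^k$ after $k$ successful
plays of $n$, and zero after a failure of $n$.

Let $C_j$ be the set of arms played successfully in all rounds before $j$. Put
\[
b_j=\frac1N\sum_n\Pb_n(n\in C_j)=\frac{K^j}{N}\,\E_0|C_j|.
\]
This sequence is nonincreasing and $b_0=1$. Write $b=b_\ell$.

Consider an arm outside $C_\ell$. Just before its first play in the rounds
$\ell,\dots,J-1$, its likelihood ratio is at most $K^{\ell-1}$. These rounds
contain at most $JN/K^\ell$ plays in total. So for $\ell\le j<J$,
\[
\frac1N\sum_n\Pb_n(n\text{ is played in round }j)\le b+J/K.
\]
For all other appearances we bound this average by one. Appearance $j$ has
discount weight at most $\gamma^j$. The value of the policy is therefore at most
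\begin{equation}\label{eq:Vup}
Z\big[(1-\gamma^\ell)+\gamma^J+b+J/K+1/\ell\big]\le Z(b+4/\ell).
\end{equation}

\emph{Overflow.} Let $\psi(k)=\E(\mathrm{Bin}(k,1/K)-M)^+$, interpolated linearly
between integers. We have $\psi(0)=0$. The increments
$\Pb(\mathrm{Bin}(k,1/K)\ge M)/K$ are nondecreasing, so $\psi$ is convex.

Let $j+2\le\ell$, and consider a group of round $j+1$. The number $k$ of its
members in $C_j$ is known before round $j$. Draw the round-$j$ signals of all arms
in advance. Under $\Pb_0$ they are independent of the past. The number of members
that lie in $C_{j+1}$ and are played in round $j+1$ is then at most
$\min\{\mathrm{Bin}(k,1/K),M\}$. This has conditional mean $k/K-\psi(k)$.

There are $N/(MK^{j+1})$ groups, and the average of $\E_0k$ over them is $MKb_j$.
Each arm just counted enters $C_{j+2}$ with probability $1/K$. Jensen's inequality
gives
\[
b_{j+2}\le b_j-\psi(MKb_j)/M.
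\]
Suppose $b\ge4/K$, and put $\vartheta=\psi(MKb)/(Mb)$. Since $\psi(x)/x$ is
nondecreasing, $b_{j+2}\le(1-\vartheta)b_j$. Hence $b\le e^{-\vartheta\ell/2}$ and
\begin{equation}\label{eq:theta}
\vartheta\le2\ln K/\ell=8\ln\ell/\ell.
\end{equation}

Put $s=b-2/K\ge b/2$ and $k=\lfloor MKb\rfloor$. Then $k-M\ge MKs$ and
$k/(K-1)\le Ms+1$. Therefore
\[
\psi(MKb)\ge\Pb(\mathrm{Bin}(k,1/K)=M+1)\ge\frac{(Ms)^{M+1}e^{-Ms-1}}{(M+1)!}.
\]
Using $(M+1)!\le2eM^{3/2}(M/e)^M$, we get
$\vartheta\ge(se^{1-s})^M/(30M^{3/2})$. With \eqref{eq:theta}, this gives
$s\le\sigma(u)$, where $u$ is the argument of $\sigma$ in the lemma.

In all cases, then, $b\le\sigma(u)+4/K\le\sigma(u)+1/\ell$. By \eqref{eq:Blow} and
\eqref{eq:Vup},
\[
\frac{V^*}{B}\le\frac{\sigma(u)+5/\ell}{1-3/\ell}\le\sigma(u)+\frac9\ell.
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:build}}
For 1), take $N=MK^\ell$ and $\Lambda=K^\ell$. In each round $j<J$, choose any
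partition with the required group size and give its groups distinct slots. No arm
is available afterwards.

For 2), the available slots of each arm must form an arithmetic progression. Take
a list $j_1,\dots,j_d$ in which each $j\in\{0,\dots,J-1\}$ occurs $\min\{j,\ell\}$
times. Thus $d\le\ell J$. Put $Q=2JK$ and $\Lambda=Q^d$. For each
$v\in\{0,\dots,K-1\}^d$ create $M$ arms, available in the slots
\[
t_v(j)=1+j\Lambda+\sum_{g=1}^{d}Q^{g-1}\big[JK+(j-j_g)v_g\big],
\qquad j=0,1,\dots
\]
These slots form a progression whose difference is at least $\Lambda$.

For $j<J$, each bracket is a digit in base $Q$, so $t_v(j)$ lies in round $j$.
Moreover, $t_v(j)=t_{v'}(j)$ exactly when $v_g=v_g'$ for all $g$ with $j_g\ne j$.
The groups therefore have size $MK^{\min\{j,\ell\}}$. For $j\ge J$ all brackets
are positive, so $t_v(j)>j\Lambda$.

Take the outage length to be the difference minus one, and the initial remaining
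outage to be $t_v(0)-1$. Here $N=MK^d$, so $\ln N=O(\ell^3\ln^2\ell)$. Since
$2J\le K$, we have $\Lambda\le N^2$. In both constructions
$H=\Lambda\ell^2\le N^3$. \hfill$\square$

\end{document}
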